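# Sparse Recovery via Orthogonal Least-Squares under Worst-Case Noise: The Exact Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal Least-Squares (OLS) finds the support of a fixed $k$-sparse signal in $\mathbb R^m$ from $n=O(k\log m)$ Gaussian measurements in $k$ iterations, provided the noise is small and independent of the matrix. We determine how much $\ell_2$-bounded noise it tolerates without independence. For signals with nonzero entries $\pm1$, and for $Ck\log m\le n\le k^{2-\kappa}$ with any fixed $\kappa>0$, the smallest noise that makes OLS fail has norm $n\,k^{-5/2+o(1)}$ with high probability. The lower bound holds for every signal of bounded dynamic range. Thus, when $m$ is polynomial in $k$, noise of norm $k^{-3/2+o(1)}$ defeats OLS at the usual sampling rate. Tolerating noise of constant norm takes $k^{2-o(1)}$ measurements, even for one fixed signal. The same results hold for Orthogonal Matching Pursuit (OMP).

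**Index Terms:** compressed sensing, orthogonal least-squares, orthogonal matching pursuit, bounded noise, exact recovery condition

## 1. Introduction

Sparse regression and compressed sensing both ask which few columns of a matrix explain an observed vector. In the model

$$\mathbf y=\mathbf H\boldsymbol\beta+\boldsymbol\eta,$$

the matrix $\mathbf H\in\mathbb R^{n\times m}$ is known, $\boldsymbol\beta$ has $k<m$ nonzero entries, and $\boldsymbol\eta$ is noise. OLS [2], also called forward stepwise regression, and OMP [3] estimate the support one index at a time. We say that they *succeed* if their first $k$ choices are correct. Write $\beta_{\min}$ and $\beta_{\max}$ for the extreme nonzero magnitudes of $\boldsymbol\beta$.

Two kinds of guarantee are available. The first rests on Tropp's Exact Recovery Condition (ERC) [4], its OLS version [5], or restricted isometry constants of order $k^{-1/2}$. Such conditions protect against every noise vector in a ball [1, 6, 7], but Gaussian matrices satisfy them only when $n\gtrsim k^2$.

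The second kind fixes the signal and needs only $n=O(k\log m)$. Tropp and Gilbert [8] proved this for noiseless OMP, and Fletcher and Rangan [9] added independent Gaussian noise. Hashemi and Vikalo [1] treated OLS with bounded noise of norm comparable to $\beta_{\min}$, again assumed independent of $\mathbf H$.

The two theorems of [1] leave open whether one can have both a near-linear number of measurements and protection against all bounded noise. To make the question quantitative, define the *noise tolerance*

$$\epsilon_*=\inf\{\|\boldsymbol\eta\|_2:\ \text{OLS fails on }\mathbf H\boldsymbol\beta+\boldsymbol\eta\}.$$

We show that for Gaussian $\mathbf H$ and a fixed signal with nonzero entries $\pm1$,

$$\epsilon_*=n\,k^{-5/2+o(1)}\qquad\text{when } Ck\log m\le n\le k^{2-\kappa}. \tag{1}$$

So the independence assumption cannot be removed, and the quadratic cost of the ERC is essentially necessary for constant noise. Below that cost a smaller tolerance survives, and (1) gives its exponent.

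The closest negative results concern other models. Rauhut [10] defeats OMP by choosing the *signal* after the matrix. Chen, Li, Tian and Zhu [11] prove a quadratic lower bound for all algorithms when signal and noise may both depend on $\mathbf H$ and noise is measured by $\|\mathbf H^\top\boldsymbol\eta\|_\infty$. Our model has no such statistical obstruction: $\ell_1$ minimization followed by thresholding tolerates all noise of norm $c\beta_{\min}$ with $O(k\log(em/k))$ measurements [12].

We borrow from [8] the device of running the algorithm on the true columns alone. From [9] we take the splitting of the noise along their span and the random-walk view of correlations. Comparing two perturbed runs is in the spirit of disorder chaos [13]. The main new steps are a count of nearly greedy selection orders and an exponential bound on the probability that two perturbed runs stay close.

Section 2 gives notation and two lemmas. Sections 3 and 4 prove the lower and upper bounds in (1), and Section 5 concludes.

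## 2. Preliminaries and Notations

The entries of $\mathbf H$ are independent $\mathcal N(0,1/n)$, and its columns are $\mathbf a_j$. The support is $[k]=\{1,\dots,k\}$, and we identify $\boldsymbol\beta$ with its restriction to $[k]$. The true columns form $\bar{\mathbf H}$. Norms are Euclidean or spectral unless marked. Put

$$\mathbf G=\bar{\mathbf H}^\top\bar{\mathbf H},\qquad L=\log k,\qquad \theta=\sqrt{k/n}.$$

Limits are taken as $k\to\infty$, and "with high probability" means with probability $1-o(1)$. The letters $c,C$ denote positive absolute constants. Throughout, $n\ge CkL$ with $C$ sufficiently large. The symbol $\omega$ denotes a deterministic factor $k^{o(1)}$ that may change from line to line. A quantity is *negligible* if it is $O(k^{-K})$ for every fixed $K$.

Let $\mathbf P_S$ be the projection onto the span of the columns in $S$, and let $\mathbf P_S^\perp=\mathbf I-\mathbf P_S$. Having selected $S$, OLS adds the index $j\notin S$ whose *score*

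$$\sigma_j(S;\mathbf y)=\frac{\mathbf a_j^\top\mathbf P_S^\perp\mathbf y}{\|\mathbf P_S^\perp\mathbf a_j\|}$$

is largest in absolute value. Scores are linear and 1-Lipschitz in $\mathbf y$. OMP omits the denominator.

For $S\subset[k]$, let $\mathbf G^S$ be the Gram matrix of the vectors $\mathbf P_S^\perp\mathbf a_j$, $j\in[k]\setminus S$. It is a Schur complement of $\mathbf G$, so

$$\|\mathbf G^S-\mathbf I\|\le\|\mathbf G-\mathbf I\|,\qquad \sigma_j(S;\bar{\mathbf H}\boldsymbol\beta)=(\mathbf G^S\boldsymbol\beta_{[k]\setminus S})_j\big/\sqrt{G^S_{jj}}. \tag{2}$$

We use three standard facts.

* **(F1)** The singular values of $\bar{\mathbf H}$ lie within $\theta+x$ of 1 with probability at least $1-2e^{-nx^2/2}$ [14]. In particular, $\|\mathbf G-\mathbf I\|\le6\theta$ with probability at least $1-2e^{-k/2}$.
* **(F2)** On positive definite matrices, $\mathbf G$ has density $f\propto(\det\mathbf G)^{(n-k-1)/2}e^{-n\operatorname{tr}\mathbf G/2}$ [15].
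* **(F3)** Let $\mathbf r_1,\dots,\mathbf r_M$ have norms at most $\rho$ and mutual distances at least $d$, and let $\mathbf a\sim\mathcal N(0,\mathbf I/n)$. Then $\max_i\mathbf a^\top\mathbf r_i$ has mean at least $cd\sqrt{(\log M)/n}$ and variance at most $\rho^2/n$. These are the Sudakov and Gaussian Poincaré inequalities [16].

For a given input, an unused true index is *$\zeta$-admissible* if its absolute score is within $\zeta$ of the largest among unused true indices. A sequence of true indices is *$\zeta$-greedy* if each is admissible when chosen. A step is *contested* if at least two indices are admissible.

**Lemma 2.1.** *Let $\Lambda\ge2$, $\frac12\le|\beta_j|\le\Lambda$ for $j\in[k]$, $0<\delta\le1/L$, and $\zeta=\delta/\sqrt n$. For the input $\bar{\mathbf H}\boldsymbol\beta$:*

*(i) The expected number of $\zeta$-greedy sequences is at most $\exp(CL(k\delta+\log\Lambda))$.*

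*(ii) If all $\beta_j=1$, the expected sum of $2^{\#\text{contested steps}}$ over $\zeta$-greedy sequences of length at most $k/2$ is at most $\exp(CL(k\delta+1))$.*

*Proof.* Consider a step that appends $j$ to a sequence ending in $i$. Call it *supported* if it leaves nine unused indices whose coefficients have magnitude at least $\max(|\beta_i|,|\beta_j|)/2$. The first step counts as unsupported.

Group the magnitudes into dyadic classes, and complete the sequence to an ordering of $[k]$. At an unsupported step other than the first, $i$ or $j$ is among the last ten of its class. So every sequence has at most $C\log\Lambda$ unsupported steps.

Fix a sequence with last element $i$ and earlier elements $S$. Let $F\ge0$ be a bounded function of all the scores at the steps taken so far, vanishing unless the sequence is $\zeta$-greedy. Fix a supported choice $j$, with spare indices $l,p_1,\dots,p_8$, and put

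$$\mathbf u=\mathbf e_i-\frac{\beta_i}{\beta_l}\mathbf e_l,\qquad \mathbf v=\mathbf e_j-\frac18\sum_{r=1}^8\frac{\beta_j}{\beta_{p_r}}\mathbf e_{p_r},\qquad \mathbf E=\mathbf u\mathbf v^\top+\mathbf v\mathbf u^\top .$$

The matrix $\mathbf E$ has rank two and bounded norm. Its diagonal and its rows in $S$ vanish, and $\mathbf E\boldsymbol\beta=0$. By (2), replacing $\mathbf G$ by $\mathbf G+x\mathbf E$ changes no score up to and including the step that chose $i$. Hence it preserves $F$.

The scores at the next step are

$$\sigma_p'=\frac{\sigma_p-\rho_p\sigma_i}{\sqrt{1-\rho_p^2}},\qquad \rho_p=\frac{G^S_{ip}+xv_p}{\sqrt{G^S_{ii}G^S_{pp}}},$$

where $\sigma_p$ is the score given $S$. Suppose $\|\mathbf G-\mathbf I\|\le1/200$, which fails with probability at most $e^{-cn}$. If $F>0$, then $i$ is admissible, so (2) gives $|\sigma_i|\ge0.48$ and $|\sigma_p|\le1.1|\sigma_i|$. Therefore, for $|x|\le n^{-1/2}$,

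$$\partial_x\sigma'_p=-v_p\sigma_i(1\pm0.05).$$

We have $v_j=1$ and $|v_p|\le1/4$ for $p\ne j$. So the shift $x=-4\zeta\operatorname{sign}(\sigma_i\sigma_j')$ makes an admissible $j$ maximal. This map preserves $\operatorname{sign}(\sigma_i\sigma'_j)$, and so it is injective and volume preserving.

Let $\psi(x)=\log f(\mathbf G+x\mathbf E)$. By (F2), $|\psi''|\le Cn$ for $|x|\le n^{-1/2}$. Since $F$ is invariant, a change of variables shows that the set where $\psi(\pm n^{-1/2})>\psi(0)+4L$ for either sign contributes at most $2k^{-4}\,\mathbb EF$ to $\mathbb EF$. Off that set, $|\psi'|\le CL\sqrt n$ on the whole interval. Thus

$$\mathbb E[F;\,j\text{ admissible}]\le e^{C\delta L}\,\mathbb E[F;\,j\text{ maximal}]+2k^{-4}\,\mathbb EF+\|F\|_\infty e^{-cn}.$$

The maximal index is almost surely unique, because differences of squared scores are nonzero rational functions of $\mathbf G$. Let $\chi$ count the supported choices that are admissible but not maximal. Summing over $j$ gives

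$$\mathbb E[F\chi]\le(C\delta L+2k^{-3})\,\mathbb EF+k\|F\|_\infty e^{-cn}. \tag{3}$$

Weight each $\zeta$-greedy sequence by a factor $k^{-2}$ for every unsupported step and a factor 2 for every step with $\chi\ge1$. The factors of the possible next steps sum to at most $1+3\chi+2/k$. By (3), the expected total weight $Z_t$ at length $t$ satisfies

$$Z_{t+1}\le(1+C\delta L+3/k)Z_t+3k(2k)^ke^{-cn}.$$

The last term is negligible, so $Z_t\le Ce^{Ck\delta L}$. Removing the factors $k^{-2}$ and summing over $t$ proves (i). In case (ii), every step after the first is supported, and it is contested exactly when $\chi\ge1$. ∎

Call two laws $\nu,\nu'$ *comparable* if $\nu(B)\le\omega\nu'(B)+\text{negligible}$ uniformly in $B$, and likewise with the roles reversed. Comparability is transitive and is preserved by images, products of two laws, and mixtures.

**Lemma 2.2.** *(i) In any dimension, $\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$ and $\mathcal N(0,\mathbf I)$ are comparable if $\|\boldsymbol\mu\|=O(1)$ and $\|\boldsymbol\Sigma-\mathbf I\|_F=o(1)$.*

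*(ii) If $n/2\le d\le n$, the law $\chi^2_d$ is comparable to its translates by $o(\sqrt n)$.*

*Proof.* For (i), diagonalizing $\boldsymbol\Sigma$ shows that every fixed positive or negative moment of the likelihood ratio is bounded. Apply Hölder's inequality. For (ii), all but negligible mass lies within $L\sqrt n$ of $d$. There the log-density has derivative $O(L/\sqrt n)$, so the density ratio is $e^{o(L)}$. ∎

## 3. Recovery under Arbitrary Bounded Noise

Noise that depends on $\mathbf H$ can steer the order in which true columns are selected. OLS still succeeds if the number of orders it can reach is small enough for a union bound.

**Theorem 3.1.** *Fix $\boldsymbol\beta$ and let $\Lambda=2\beta_{\max}/\beta_{\min}$. If $Ck(\log m+L\log\Lambda)\le n\le k^2$, then with high probability*

$$\epsilon_*\ge\frac{c\,n\,\beta_{\min}}{k^{5/2}\log^{3/2}k}.$$

*If $n\ge Ck(k+\log m)$, then $\epsilon_*\ge\beta_{\min}/10$ with high probability.*

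*Proof.* Scale so that $\beta_{\min}=1$, and work on the event $\|\mathbf G-\mathbf I\|\le6\theta$. For a small constant $c_1$, set

$$N=\frac{c_1n}{kL},\qquad \zeta=\frac{N}{k\sqrt n},\qquad \epsilon=\frac{\zeta\sqrt N}{2}=\frac{c_1^{3/2}n}{2k^{5/2}L^{3/2}}.$$

Let $\|\boldsymbol\eta\|\le\epsilon$, and write its projection on the true columns as $\bar{\mathbf H}\mathbf w$. Then $\|\mathbf w\|\le2\epsilon$, and the rest of $\boldsymbol\eta$ does not affect true scores while only true indices have been chosen.

Round the entries of $\mathbf w$ toward zero to multiples of $\zeta$, obtaining $\mathbf w_0$. The integer vector $\mathbf w_0/\zeta$ has $\ell_1$ norm at most $N$, so there are at most $(2k+1)^N$ possibilities. By (2), the remainder $\mathbf w-\mathbf w_0$ changes each true score by at most $1.1(\zeta+12\theta\epsilon)\le2\zeta$. Hence, until its first error, OLS follows a $4\zeta$-greedy sequence for one of the signals $\boldsymbol\beta+\mathbf w_0$.

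Let $\mathcal S$ be the family of proper subsets of $[k]$ reached by these sequences. It depends only on $\bar{\mathbf H}$. Lemma 2.1 gives

$$\mathbb E|\mathcal S|\le e^{CL(N+\log\Lambda)}\le e^{n/(200k)}.$$

So $m|\mathcal S|\le e^{n/(50k)}$ with high probability.

For $S\in\mathcal S$, put $\mathbf r=\mathbf P_S^\perp\bar{\mathbf H}\boldsymbol\beta$. Given $\bar{\mathbf H}$, a false column has noiseless absolute score above $\|\mathbf r\|/(2\sqrt k)$ with probability at most $2e^{-n/(32k)}+e^{-cn}$. With high probability this happens for no false column and no $S\in\mathcal S$.

By (2), some true column has noiseless absolute score at least $0.9\|\mathbf r\|/\sqrt{k-|S|}$, and $\|\mathbf r\|\ge0.9\sqrt{k-|S|}$. The best true score therefore beats every false score by at least $0.36$. Noise of norm at most $1/10$ cannot close this gap, which proves the first claim.

For the second claim, let $\mathcal S$ contain all proper subsets of $[k]$. ∎

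*Remark 1:* The second claim is the plain union bound and is included for comparison. The first claim applies where the ERC fails.

## 4. Exploiting Randomness in the Noise

We now show that the exponent in Theorem 3.1 cannot be improved.

**Theorem 4.1.** *Fix $0<\kappa<1$. Let $Ck\log k\le n\le k^{2-\kappa}$ and $m>k$, and let the nonzero entries of $\boldsymbol\beta$ be $\pm1$. Then with high probability*

$$\epsilon_*\le n\,k^{-5/2+\kappa}.$$

The proof perturbs the input at random. Two such runs separate widely, except with exponentially small probability. Consequently exponentially many well-separated residuals are reachable, and one of them correlates with a false column. Convexity then shows that a much smaller perturbation reaches the same residual.

### 4.1. Two perturbed runs

By symmetry, assume all $\beta_j=1$. Put $\mathbf y_0=\bar{\mathbf H}\mathbf 1$. Rescaling the input does not affect OLS, so we work with $\bar{\mathbf y}=\sqrt k\,\mathbf y_0/\|\mathbf y_0\|$. Set

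$$\alpha=\kappa/100,\qquad \delta=nk^{-2+10\alpha},\qquad \zeta=\delta/\sqrt n,\qquad T=\lfloor k/L^6\rfloor,\qquad q_j=\mathbf a_j^\top\bar{\mathbf y}.$$

Note that $k^{-1+10\alpha}\le\delta\le k^{-\kappa/2}$. Given $\mathbf y_0$, we may write

$$q_j=\|\mathbf y_0\|/\sqrt k+\theta(\xi_j-\bar\xi), \tag{4}$$

where $\xi_1,\dots,\xi_k$ are independent standard normals with average $\bar\xi$.

Let $\boldsymbol\eta,\boldsymbol\eta'\sim\mathcal N(0,\zeta^2\mathbf I)$ be independent of each other and of $\mathbf H$. Call $j\in[k]$ *eligible* if $q_j\ge1+\theta$. The *first run* has input $\bar{\mathbf y}+\boldsymbol\eta$. For $T$ steps it picks the unused eligible index of largest signed score, stopping early if none remains. Ties have probability zero.

Let $S_t$ be its set after $t$ steps, let $b_t$ be the winning score given $S_t$, and let $\mathbf v_t=\mathbf P_{S_t}(\bar{\mathbf y}+\boldsymbol\eta)$. The *second run* uses $\boldsymbol\eta'$, and its quantities carry primes. Put $D_t=|S_t\setminus S_t'|$, so that $|D_{t+1}-D_t|\le1$.

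It is convenient to ask how the runs would treat a hypothetical column. A *particle* is a point $(\mathbf a,q,d,d')\in\mathbb R^{n+3}$, and it is eligible if $q\ge1+\theta$. Its score at time $t$ in the first run is

$$(q+d-\mathbf a^\top\mathbf v_t)/\|\mathbf P_{S_t}^\perp\mathbf a\|,$$

ignored if the denominator vanishes. The second run uses $d'$, $\mathbf v'_t$ and $S'_t$.

Let $\mathcal C_t$ be the set of eligible particles whose score is at least $b_s$ at some time $s<t$. The particle of column $j$ is $(\mathbf a_j,q_j,\mathbf a_j^\top\boldsymbol\eta,\mathbf a_j^\top\boldsymbol\eta')$, and it lies in $\mathcal C_t$ exactly when $j\in S_t$. We measure sets of particles by the fixed law $\gamma$ of

$$(\mathbf Z/\sqrt n,\ 1+\theta|g_0|,\ \zeta g_1,\ \zeta g_2),$$

where $(\mathbf Z,g_0,g_1,g_2)$ is standard Gaussian in $\mathbb R^{n+3}$.

A run is *regular* if it completes $T$ steps and has the following properties.

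* **(R1)** $\|\mathbf G-\mathbf I\|\le6\theta$ and $\|\boldsymbol\eta\|\le2\delta$. The run agrees with OLS on the true columns, and $1+2\theta\le b_t\le1+C\theta\sqrt L\le1.1$.
* **(R2)** $|\mathbf a_j^\top\mathbf v_t-\mathbb 1\{j\in S_t\}|\le0.01$ for all $j\in[k]$ and $t\le T$.
* **(R3)** $|\sigma_j(S_t;\boldsymbol\eta)|\le L\zeta$ for $j\in[k]\setminus S_t$, so the run is $2L\zeta$-greedy for $\bar{\mathbf y}$. At this tolerance, at most $k\delta L^3$ steps are contested.
* **(R4)** $\gamma(\mathcal C_t\setminus\mathcal C_s)\ge(t-s)/(k\omega)$ whenever $0\le s\le t-L^2$ and $t\le T$.

**Lemma 4.2.** *With high probability a run completes and satisfies (R1)–(R3).*

*Proof.* We analyze OLS on all true columns and show that it picks eligible indices with positive scores.

For $i\ne j$, the vector $\mathbf a_i-\mathbf a_j$ is independent of $\mathbf y_0$, $\boldsymbol\eta$ and the other columns, jointly. Until $i$ or $j$ is chosen, OLS agrees with the version that may choose neither. A Gaussian union bound therefore gives, with high probability,

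$$|(\mathbf a_i-\mathbf a_j)^\top\mathbf u|\le C\sqrt{L/n}\,\|\mathbf u\|$$

for all $t\le T$, all true $i,j\notin S_t$, and $\mathbf u\in\{\mathbf v_t,\mathbf P_{S_t}\boldsymbol\eta\}$.

Since $\mathbf u$ lies in the span of the selected columns, (F1) gives $\sum_{j\in[k]\setminus S_t}(\mathbf a_j^\top\mathbf u)^2\le C\theta^2\|\mathbf u\|^2$. So one term is at most $C\|\mathbf u\|^2/n$. Combining the two bounds,

$$|\mathbf a_i^\top\mathbf u|\le C\sqrt{L/n}\,\|\mathbf u\|\qquad(i\in[k]\setminus S_t). \tag{5}$$

With high probability, uniformly in $j$, we have $q_j=1+O(\theta\sqrt L)$, $\mathbf a_j^\top\boldsymbol\eta=O(\zeta\sqrt L)$, and $\|\mathbf a_j\|=1+O(\sqrt{L/n})$. Hence $\|\mathbf v_t\|\le2\sqrt T$. Also $\|\mathbf P_{S_t}\mathbf a_j\|=O(\theta)$ for unused $j$. By (5), every unused score equals $q_j+o(\theta)$.

By (4), more than $T$ of the $q_j$ exceed $1+3\theta$ with high probability. This proves (R1). Together with (5), the same estimates give (R2) and the first part of (R3). For the second part, apply Lemma 2.1(ii) to $\mathbf y_0$ with tolerance $3L\zeta$ and use Markov's inequality. ∎

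### 4.2. Counting columns by measuring particles

Let $J=\{j\in[k]:q_j\ge1\}$. The runs never use columns outside $J$. Averaging over those columns leaves each remaining column with nearly the law $\gamma$.

For $j\in J$, let $\nu_j$ be the conditional law of the particle of column $j$ given

$$\bar{\mathbf y},\quad \boldsymbol\eta,\quad \boldsymbol\eta',\quad J,\quad (q_i)_{i\ne j},\quad (\mathbf a_i)_{i\in J\setminus\{j\}}. \tag{6}$$

**Lemma 4.3.** *On an event $\mathcal G$ of probability at least $1-e^{-ck}$, we have $k/3\le|J|\le2k/3$ and the following holds uniformly. If $j\in J$ and $W$ is spanned by at most $2T$ columns from $J\setminus\{j\}$, then $\nu_j$ and $\gamma$ are comparable on sets determined by $(\mathbf P_W\mathbf a,\|\mathbf a\|,q,d,d')$.*

*Proof.* Let $\mathcal G$ require:

* $k/3\le|J|\le2k/3$ and $\|\mathbf G-\mathbf I\|\le6\theta$;
* the projections of $\boldsymbol\eta,\boldsymbol\eta'$ on the true columns have norm at most $2\zeta\sqrt k$;
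* the Gram matrix of $\boldsymbol\eta/\delta,\boldsymbol\eta'/\delta$ is within $6\theta$ of $\mathbf I$.

Its probability is as claimed by (4), (F1), and Gaussian and binomial tail bounds.

Let $\mathbf P$ project onto $\bar{\mathbf y}^\perp$, and write $\mathbf a_i=q_i\bar{\mathbf y}/k+\mathbf h_i$. The centered columns $\mathbf a_i-\mathbf y_0/k$ are independent of $\mathbf y_0$. Using polar coordinates for $\mathbf y_0$, we find that given $\bar{\mathbf y}$ the vector $(q_i)$ has density proportional to

$$\Big(\sum_iq_i\Big)_+^{n-1}\exp\Big(-\sum_iq_i^2/(2\theta^2)\Big).$$

Independently of it, the $\mathbf h_i$ are independent $\mathcal N(0,\mathbf P/n)$ vectors conditioned to sum to zero.

Now condition on (6). On $\mathcal G$ we have $\sum_{i\ne j}q_i=k(1+O(\theta))$. So the density of $g=(q_j-1)/\theta\ge0$ has logarithmic derivative $-g+O(1)$ for $g\le k$, and at most $-g+O(1)$ beyond. Thus $g$ is comparable to $|g_0|$.

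Let $\mathbf x$ be the sum of the $r=k-|J|+1$ true columns outside $J\setminus\{j\}$. Then $\mathbf P\mathbf x$ is determined by (6), and $\mathbf h_j\sim\mathcal N(\mathbf P\mathbf x/r,(1-1/r)\mathbf P/n)$. Since $\sqrt n/r=o(1)$, Lemma 2.2(i) shows that $\mathbf a_j$ is comparable to $\mathbf a\sim\mathcal N(\boldsymbol\mu,\mathbf I/n)$ conditioned on $\mathbf a^\top\bar{\mathbf y}\ge1$, where

$$\boldsymbol\mu=\frac{\bar{\mathbf y}}k+\frac{\mathbf P\mathbf x}r=\frac{\mathbf x}r+\Big(1-\frac{\mathbf x^\top\bar{\mathbf y}}r\Big)\frac{\bar{\mathbf y}}k .$$

On $\mathcal G$, $\mathbf x^\top\bar{\mathbf y}=r(1+O(\theta))$ and $\|\mathbf P_W\mathbf x\|=O(\theta\sqrt k)$. Since $\boldsymbol\mu$ lies in the span of the true columns,

$$\boldsymbol\mu^\top\bar{\mathbf y}=1,\quad \|\boldsymbol\mu\|=O(k^{-1/2}),\quad \|\mathbf P_W\boldsymbol\mu\|=O(n^{-1/2}),\quad |\boldsymbol\mu^\top\boldsymbol\eta|+|\boldsymbol\mu^\top\boldsymbol\eta'|=O(\zeta).$$

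Also $\|\mathbf P_W\bar{\mathbf y}\|=O(\sqrt T+\theta\sqrt k)=o(\sqrt k)$. So an orthonormal basis of $W$, together with $\bar{\mathbf y}/\sqrt k$, $\boldsymbol\eta/\delta$ and $\boldsymbol\eta'/\delta$, has Gram matrix within $o(1)$ of $\mathbf I$ in Frobenius norm. By Lemma 2.2(i), before conditioning,

$$(\mathbf P_W\mathbf a,\ \mathbf a^\top\bar{\mathbf y},\ \mathbf a^\top\boldsymbol\eta,\ \mathbf a^\top\boldsymbol\eta')\quad\text{is comparable to}\quad(\mathbf P_W\mathbf Z/\sqrt n,\ 1+\theta g_0,\ \zeta g_1,\ \zeta g_2).$$

The conditioning event has probability $1/2$ under both laws, so it preserves comparability.

It remains to include the norm. Choose a four-dimensional $V\perp W$ such that $W+V$ contains $\bar{\mathbf y},\boldsymbol\eta,\boldsymbol\eta',\boldsymbol\mu$. Then $n\|\mathbf P_W^\perp\mathbf a\|^2$ is the sum of $n\|\mathbf P_V\mathbf a\|^2$ and a $\chi^2_{n-\dim W-4}$ variable independent of $\mathbf P_{W+V}\mathbf a$. Outside a negligible event, the first term is $O(n/k+L^2)=o(\sqrt n)$. The same decomposition holds for $\|\mathbf P_W^\perp\mathbf Z\|^2$. Lemma 2.2(ii) completes the proof. ∎

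**Lemma 4.4.** *(i) A run is regular with high probability.*

*(ii) Fix $\mathcal T\subset\{1,\dots,T\}$ and $X\ge1$. Outside an event of probability $2e^{-X}+e^{-ck}$, if both runs complete then*

$$\Big|\bigcup_{t\in\mathcal T}S_t\triangle S_t'\Big|\ \ge\ \frac k\omega\,\gamma\Big(\bigcup_{t\in\mathcal T}\mathcal C_t\triangle\mathcal C_t'\Big)-2X. \tag{7}$$

*Proof.* We execute the steps of the two runs in a fixed interleaved order, revealing a column only when it is first selected. Initially we know $\bar{\mathbf y},\boldsymbol\eta,\boldsymbol\eta'$ and $J$. All that is known about the hidden columns of $J$ is that their particles lie in an unsearched region $K$, initially $\{q\ge1\}$.

To execute a step, let $b^\circ$ be the best score of a revealed column not yet used by the current run, or $-\infty$ if there is none. Cut the eligible part of $K$ with score above $b^\circ$ into slices of $\gamma$-measure $k^{-5}$, in decreasing order of score. The last slice may be smaller.

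Ask of each slice in turn whether it contains a hidden particle. After a miss, remove the slice from $K$. At the first hit, reveal the best hidden column, which wins the step, and remove the eligible particles with at least its score. If there is no hit, the revealed column wins.

The region $K$ always contains $\{1\le q<1+\theta\}$, so $\gamma(K)\ge1/2$. Given the history and (6), a hidden particle $j$ has law $\nu_j$ conditioned on $K$. Both $K$ and the slices are sets of the kind in Lemma 4.3, with $W$ spanned by the revealed columns.

Stop if $\Pr\{\mathcal G^c\mid\text{history}\}$ exceeds $k^{-5}$. By Doob's inequality this happens with probability at most $k^5e^{-ck}$. Before stopping, let $p$ be the conditional probability of a hit. A union bound over hidden columns gives $p\le\omega k^{-4}$. For a full slice, sum over the at least $k/4$ hidden $j$ the probability that $j$ alone lies in it. This gives $p\ge(k/4)(k^{-5}/\omega)(1-p-k^{-5})$. Hence

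$$p\le\omega k^{-4}\ \text{ for every slice},\qquad p\ge p_0:=k^{-4}/\omega\ \text{ for every full slice}. \tag{8}$$

(i) Execute one run only. In each step, a hit within the first $\lfloor k^4/(100\omega)\rfloor$ slices has conditional probability at most $1/100$. Among $\ell$ given steps, this happens at least $\ell/2$ times with probability at most $2^\ell100^{-\ell/2}=5^{-\ell}$. Every other completed step adds at least $1/(200k\omega)$ to $\gamma(\mathcal C_t)$. A union bound over intervals of length $\ell\ge L^2$ proves (R4).

(ii) Take the times in $\mathcal T$ in increasing order. For each, advance the first run to that time, then the second. During its turns, the second run searches exactly $\bigcup_{t\in\mathcal T}\mathcal C'_t\setminus\mathcal C_t$, and its hits are exactly $\bigcup_{t\in\mathcal T}S'_t\setminus S_t$.

The number $Q$ of full slices it queries is at least $k^5\gamma(\bigcup_{t\in\mathcal T}\mathcal C'_t\setminus\mathcal C_t)-T$. By (8), $\exp(p_0Q/2-\#\text{hits})$, computed over its queries so far, is a supermartingale until we stop. So $\#\text{hits}\ge p_0Q/2-X$ except with probability $e^{-X}$. Exchange the runs and use the larger of the two measures. ∎

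### 4.3. Differences between the runs are amplified

The next lemma is deterministic. The runs are fixed, and all probabilities in its proof refer to $\gamma$.

**Lemma 4.5.** *Let both runs be regular and $L^2\le\ell\le T^2/(25k)$. Let $\mathcal T\subset[T/5,T]$ be such that the windows $[t-\ell,t)$, $t\in\mathcal T$, are disjoint. Then*

$$k\,\gamma\Big(\bigcup_{t\in\mathcal T}\mathcal C_t\triangle\mathcal C_t'\Big)\ge|\mathcal T|\,\delta\sqrt\ell/\omega. \tag{9}$$

*If $D_s\ge D$ throughout these windows, for an integer $1\le D\le\ell$, then (9) holds with $\sqrt D$ in place of $\delta$.*

*Proof.* Define

$$\lambda=\sqrt k|g_0|+\delta g_1,\qquad Y_s=\sqrt n-\mathbf Z^\top\mathbf v_s-b_s\|\mathbf P_{S_s}^\perp\mathbf Z\|,\qquad M_t=\max_{0\le s<t}Y_s.$$

A particle lies in $\mathcal C_t$ exactly when $|g_0|\ge1$ and $\lambda+M_t\ge0$.

The increments of $\mathbf v_s$ are orthogonal, with norms $b_s$. So $B_s=-\mathbf Z^\top\mathbf v_s$ is a Gaussian random walk whose steps have standard deviations in $[1/2,2]$. Put $f_s=\sqrt n-b_s\sqrt{n-s}$. Call $\mathbf Z$ *typical* if, for all $r,s<T$,

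$$|Y_s-f_s-B_s|\le L,\qquad |B_r-B_s|\le L\sqrt{|r-s|}.$$

Atypical $\mathbf Z$ have negligible probability.

For typical $\mathbf Z$, (R1) gives $1.5\sqrt k\le-Y_s\le C\sqrt{kL}$. So eligibility follows from $\lambda+M_t\ge0$ when $|g_1|\le L$. Moreover, the density $\varphi$ of $\sqrt k|g_0|$ varies by a bounded factor within distance $3L^2\sqrt T$ of $-M_t$.

*Step 1: there are many near misses.* For $t\in\mathcal T$, we claim that

$$\Gamma:=\mathbb E\big[\varphi(-M_t);\ \mathbf Z\text{ typical},\ M_t>M_{t-\ell}\big]\ge\sqrt\ell/(k\omega). \tag{10}$$

Consider $s=\ell,2\ell,4\ell,\dots$ in turn. Continue from $s$ to $2s$ as long as $s<t$ and

$$\max_{(t-2s)_+\le r<t-s}f_r<\max_{t-s\le r<t}f_r-L^2\sqrt s. \tag{11}$$

When (11) holds and $\mathbf Z$ is typical, every $Y_r$ in the earlier range is below the maximum over the later range. By induction, at the final $s$, the inequality $M_t>M_{t-s}$ implies $M_t>M_{t-\ell}$ for typical $\mathbf Z$. Here $M_r=-\infty$ for $r\le0$.

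If the final $s$ is less than $t$, then (11) fails, and $M_t-M_{t-s}\le2L^2\sqrt s$ for typical $\mathbf Z$. Integrating over $g_0$ gives

$$\gamma(\mathcal C_t\setminus\mathcal C_{t-s})\le CL^2\sqrt s\,\Gamma+\text{negligible},$$

and (R4) gives (10).

Otherwise $M_t>M_{t-\ell}$ for every typical $\mathbf Z$. The Gaussian tail bound then gives $\gamma(\mathcal C_t)\le C\sqrt k\,\Gamma+\text{negligible}$. Now (10) follows from (R4) and $t/\sqrt k\ge\sqrt\ell$.

Consequently, for $0<x\le\sqrt T$, the set

$$\mathcal N_t(x)=\{\mathbf Z\text{ typical},\ 0\le g_1\le1,\ -x\le\lambda+M_t<0,\ M_t>M_{t-\ell}\}$$

is disjoint from $\mathcal C_t$ and satisfies

$$\gamma(\mathcal N_t(x))\ge x\sqrt\ell/(k\omega). \tag{12}$$

*Step 2: a particle has few near misses.* For $x\ge L$, call $s$ an *$x$-visit* if $\lambda+Y_s\ge-x$ and $\lambda+M_{s+1}\le x$. Divide time into consecutive blocks of length $\lceil x^2L^2\rceil$. We claim that, outside a negligible set, at most $2L^2+1$ blocks contain an $x$-visit.

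Let $U_i$ be the maximum of $\lambda+f_s+B_s$ on block $i$. Condition on $\lambda$ and on the walk through block $i-2$. Then $U_i$ is a centered Gaussian of standard deviation at least $xL/2$, plus an independent variable. Within $L$ standard deviations, shifting this Gaussian by $5x$ changes its density by a bounded factor. Hence, conditionally,

$$\Pr\{|U_i|\le2x\}\le C\Pr\{U_i>2x\}+\text{negligible}.$$

Along blocks of one parity, the first event therefore occurs $L^2$ times before the second occurs once with probability at most $e^{-cL^2}+\text{negligible}$. For typical $\mathbf Z$, a visit in block $i$ forces $U_i\ge-2x$ and $U_{i'}\le2x$ for all $i'<i$. This proves the claim.

*Step 3: proof of (9).* Take a particle in $\mathcal N_t(\delta)$. If it lies in $\mathcal C_t'$, keep it. Otherwise increase $g_1$ by 1. This moves it into $\mathcal C_t$, leaves its scores in the second run unchanged, and changes its density by a bounded factor.

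In both cases the resulting particle lies in $\mathcal C_t\triangle\mathcal C'_t$ and has an $L$-visit in $[t-\ell,t)$. By (12), such particles have measure at least $\delta\sqrt\ell/(k\omega)$. By Step 2, outside a negligible set, each is counted for at most $CL^6$ windows. Summing over $t$ proves (9).

*Step 4: the bound with $\sqrt D$.* Cut each window into pieces of length $\lceil D/10\rceil$, the last possibly shorter. For a piece beginning at $s_0$, choose $I\subset S_{s_0}\setminus S'_{s_0}$ and $I'\subset S'_{s_0}\setminus S_{s_0}$, each of size $D$. Put

$$\mathbf e=\frac1{\sqrt D}\Big(\sum_{i\in I'}\mathbf a_i-\sum_{i\in I}\mathbf a_i\Big),\qquad \|\mathbf e\|\le2.$$

Consider the translation that adds $\mathbf e$ to $\mathbf Z$ and lowers $\sqrt k|g_0|$ by $\sqrt D/4$. Outside a negligible set, it changes each $\|\mathbf P^\perp_{S_s}\mathbf Z\|$ and $\|\mathbf P^\perp_{S'_s}\mathbf Z\|$ by $O(L/\sqrt n)$. By (R2), it changes $\lambda+Y_s$ by

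$$\frac{|I\cap S_s|-|I'\cap S_s|\pm0.02D}{\sqrt D}-\frac{\sqrt D}4+o(1). \tag{13}$$

The same formula, with $S'_s$, holds for the second run.

In the first run, (13) is always at most $\sqrt D$. On the piece it is at least $\sqrt D/2$, because there $I\subset S_s$ and $|I'\cap S_s|\le D/10$. In the second run it is negative at *every* time, because that run selects all of $I'$ before any of $I$.

Partition $\mathcal N_t(\sqrt D/2)$ according to the piece in which $M_t$ is attained. Keep the particles that lie in $\mathcal C'_t$, and apply that piece's translation to the others. The translated particles remain eligible and lie in $\mathcal C_t\setminus\mathcal C_t'$. By Lemma 2.2(i), translation costs at most a factor $\omega$ in measure, up to a negligible error.

Every resulting particle has an $L\sqrt D$-visit in its piece. A block of length $\lceil DL^4\rceil$ meets at most $CL^4$ pieces. So by Step 2, outside a negligible set, each particle is counted for at most $CL^6$ pieces in all. Summing over pieces and windows and using (12) completes the proof. ∎

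**Proposition 4.6.** *Let $D_*=k^{1-2\alpha}$ and $N=\delta k^{1-4\alpha}=nk^{-1+6\alpha}$. Then*

$$\Pr\{\text{both runs are regular and }\max_{t\le T}D_t<D_*\}\le e^{-N}.$$

*Proof.* Put $\ell_0=\lceil k^\alpha\rceil$, $\ell_1=\ell_0^6$, and $R=\delta k^{1-3.1\alpha}$. Assume that the event in the statement occurs. Call a time $s$ a *seed* if $D_t\ge1$ throughout $[s,s+\ell_0]$.

*Step 1: there are many seeds.* Split the integers in $[T/2,3T/4]$ into the $\ell_1$ progressions of spacing $\ell_1$. Apply (9) with $\ell=\ell_1$ and (7) with $X=R$ to each. Outside probability $\ell_1(2e^{-R}+e^{-ck})$, every progression $\mathcal T$ satisfies

$$\Big|\bigcup_{t\in\mathcal T}S_t\triangle S_t'\Big|\ge\frac{\delta T}{\omega\sqrt{\ell_1}}-2R\ge R. \tag{14}$$

An *excursion* is a maximal interval on which $D_t\ge1$. It is *short* if it contains at most $2\ell_0$ times, and *long* otherwise. An excursion begins when the runs make different choices from the same set. By (R3) that step is contested, so there are at most $k\delta L^3$ excursions.

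The sum of $|S_t\triangle S'_t|$ over all times in short excursions is therefore at most $8\ell_0^2k\delta L^3$. For some progression, these times contribute at most $8k\delta L^3/\ell_0^4=o(R)$ to (14). Its remaining times account for at least $R/2$ columns.

A column of $S_t\triangle S'_t$ was selected during the excursion containing $t$, no later than $t$. So the long excursions meeting $[T/2,3T/4]$ contain at least $R/4$ times up to $3T/4$. Either all those times are at least $T/4$, or one excursion covers $[T/4,T/2]$. In both cases at least $R/4$ times in $[T/4,3T/4]$ lie in long excursions.

For each such time $t$, either $t$ or $t-\ell_0$ is a seed. Thus $[T/5,3T/4]$ contains at least $R/8$ seeds.

*Step 2: many seeds cannot all stop growing.* For such a seed $s$, let $t=t(s)$ be the first time after $s$ with $D_t<(t-s)/\ell_0$. Since $\max_rD_r<D_*$, this time exists and satisfies $\ell_0<t-s\le\lceil\ell_0D_*\rceil=o(T)$.

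Let $\ell$ be the largest power of two not exceeding $(t-s)/2$. Then

$$\ell_0/4\le\ell\le2k^{1-\alpha},\qquad D_r\ge\lceil\ell/\ell_0\rceil\ \text{ on }[t-\ell,t),\qquad D_t<4\ell/\ell_0. \tag{15}$$

Take the first seed $s$, then the first seed at or after $t(s)$, and so on. The resulting intervals $[s,t(s))$ are disjoint and cover all these seeds. There are at most $CL$ values of $\ell$. So for one value, the corresponding endpoints form a set $\mathcal T$ with disjoint windows and $|\mathcal T|\ell\ge R/(CL)$.

By (15) and the second part of Lemma 4.5,

$$\Big|\bigcup_{t\in\mathcal T}S_t\triangle S'_t\Big|\le\frac{8|\mathcal T|\ell}{\ell_0},\qquad k\,\gamma\Big(\bigcup_{t\in\mathcal T}\mathcal C_t\triangle\mathcal C'_t\Big)\ge\frac{|\mathcal T|\ell}{\omega\sqrt{\ell_0}}.$$

This violates (7) with $X=|\mathcal T|\ell\,\ell_0^{-2/3}$.

Finally, take a union bound over $\ell$ and $\mathcal T$. There are at most $k^{|\mathcal T|}$ sets of a given size, and $|\mathcal T|\le4T/\ell_0$. Hence $|\mathcal T|L=o(X)$ and $|\mathcal T|L=o(k)$. Also $X\ge\delta k^{1-3.8\alpha}$. Since $k^{6\alpha}\le N=o(k)$, the exceptional events of both steps have total probability at most $e^{-N}$. ∎

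### 4.4. Proof of Theorem 4.1

Given $\bar{\mathbf H}$, the two runs are independent and identically distributed. By Lemma 4.4(i), Proposition 4.6, Lemma 2.1(i) and Markov's inequality, $\bar{\mathbf H}$ has the following properties with high probability:

* a run is regular with conditional probability at least $3/4$;
* the event in Proposition 4.6 has conditional probability at most $e^{-N/2}$;
* at most $e^{k\delta L^3}$ sequences are $2L\zeta$-greedy for $\bar{\mathbf y}$.

Fix such an $\bar{\mathbf H}$. Let $p(\pi)$ be the probability that a run is regular and selects the sequence $\pi=(i_1,\dots,i_T)$. Retain the sequences with $p(\pi)\ge e^{-k\delta L^3}/4$. Their total mass is at least $1/2$.

*Each retained sequence is produced by a small perturbation.* Consider the vectors $\mathbf z$ such that

$$\sigma_{i_{t+1}}(S_t;\bar{\mathbf y}+\mathbf z)>|\sigma_j(S_t;\bar{\mathbf y}+\mathbf z)|\qquad(t<T,\ j\in[k]\setminus S_{t+1}).$$

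They form a convex set of $\mathcal N(0,\zeta^2\mathbf I)$-measure at least $p(\pi)$. A convex set at distance $d>0$ from the origin lies in a half-space of measure at most $e^{-d^2/(2\zeta^2)}$. So this set contains a point $\mathbf z_\pi$ with

$$\|\mathbf z_\pi\|\le2\zeta\sqrt{k\delta L^3}=2nk^{-5/2+15\alpha}L^{3/2}=o(1). \tag{16}$$

*Many retained sequences are far apart at a common time.* Choose at most $Ck^{2\alpha}$ checkpoints in $[0,T)$ so that every time up to $T$ is within $D_*/4$ of one. At each checkpoint $t$, take a maximal family $\mathcal F_t$ of retained sets $S_t(\pi)$ with pairwise distances $|S\setminus S'|\ge D_*/8$. Label each retained sequence by a nearest member of each $\mathcal F_t$.

Two sequences with the same label have $\max_tD_t<D_*$. By the Cauchy–Schwarz inequality,

$$e^{-N/2}\ge\frac1{4\prod_t|\mathcal F_t|}.$$

Hence some checkpoint has $\log|\mathcal F_t|\ge cNk^{-2\alpha}=cnk^{-1+4\alpha}$.

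*One of them leads to a false selection.* Take distinct $S,S'\in\mathcal F_t$, with fitted vectors $\mathbf v_t,\mathbf v'_t$ from regular runs. Testing $\mathbf v_t-\mathbf v_t'$ against $\sum_{i\in S\setminus S'}\mathbf a_i$ and using (R2) gives $\|\mathbf v_t-\mathbf v'_t\|\ge0.9\sqrt{|S\setminus S'|}$. The noise in a regular run has norm at most $2\delta$. So the residuals $\mathbf P_S^\perp\bar{\mathbf y}$, $S\in\mathcal F_t$, are $c\sqrt{D_*}$-separated. Their norms are at most $\sqrt k$.

These residuals depend only on $\bar{\mathbf H}$, so $\mathbf a_{k+1}$ is independent of them. By (F3), with high probability $\|\mathbf a_{k+1}\|\le2$ and

$$\max_{S\in\mathcal F_t}\mathbf a_{k+1}^\top\mathbf P_S^\perp\bar{\mathbf y}\ \ge\ c\sqrt{D_*\log|\mathcal F_t|/n}\ \ge\ ck^\alpha .$$

Let $\pi$ be a retained sequence that reaches a maximizing $S$, and run OLS with all $m$ columns on $\bar{\mathbf y}+\mathbf z_\pi$. Either it errs before reaching $S$, or it follows $\pi$ to $S$. In the latter case column $k+1$ has score at least $ck^\alpha$, while all true absolute scores are at most 2 by (R1), (R3) and (16). So OLS fails.

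Multiplying the input by $\|\mathbf y_0\|/\sqrt k\le2$ gives a noise vector of norm at most $nk^{-5/2+\kappa}$ that makes OLS fail on $\boldsymbol\beta$. ∎

*Remark 2:* Both theorems hold for OMP, with three changes to the proofs.

* In Lemma 2.1 the update is $\sigma_p'=\sigma_p-(G^S_{ip}+xv_p)\sigma_i/G^S_{ii}$, which satisfies the same derivative estimate.
* Scores are $\|\mathbf a_j\|$-Lipschitz in the input, and the relevant column norms are at most $1.01$ with high probability.
* In Lemma 4.5, both $\|\mathbf P^\perp_{S_s}\mathbf Z\|$ and $\sqrt{n-s}$ are replaced by $\sqrt n$. The increments of $\mathbf v_s$ still have norms in $[1/2,2]$.

*Remark 3:* Let $\mathrm{SNR}=\|\mathbf H\boldsymbol\beta\|^2/\|\boldsymbol\eta\|^2$ and $\log m=k^{o(1)}$. For equal magnitudes and independent noise, an SNR of order $k$ suffices [1]. By (1), worst-case noise requires $\mathrm{SNR}=k^{6+o(1)}/n^2$, which is $k^{4+o(1)}$ at $n=Ck\log m$.

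The exponent of the tolerance is also discontinuous. For $n=k^a$ with $1<a<2$ it equals $a-5/2$, which tends to $-1/2$ as $a\to2$. Yet the tolerance is at least a constant once $n\ge Ck^2$.

## 5. Conclusion

For Gaussian measurements and signals of equal magnitudes, $k$-step OLS and OMP tolerate worst-case noise of norm $nk^{-5/2+o(1)}$ throughout the range $Ck\log m\le n\le k^{2-\kappa}$. Up to the factor $k^{o(1)}$, these signals are the hardest among those of bounded dynamic range. Guarantees with $O(k\log m)$ measurements and constant noise therefore cannot be extended to noise that depends on the matrix.

The proof shows that the harmful noise exists but gives no efficient way to find it. That question, the precise logarithmic factors, and the Bernoulli case remain open.
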